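# Weights Are Enough: A Short Proof of the Streaming Guarantees for Maximum Induced Cardinality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum induced cardinality (MIC) objective scores a set of recommendations under a determinantal point process. Liu, Soni, Kang, Wang, and Parsana showed that a set of $k$ items with an eigenvalue-dependent approximation ratio can be maintained over a stream. They use $\tilde O(k)$ memory for insertion-only streams and $\tilde O(\sqrt n k)$ memory for sliding windows of length $n$.

We give a short proof based on one observation: any $k$-set whose kernel trace is at least half that of the optimal set attains their ratio. For insertion-only streams, a heap then suffices. For sliding windows, it suffices to round the diagonal of the kernel and keep the $k$ newest items of each rounded value. Given the rough estimate of the optimum that their algorithm also uses, this takes $O(k\log k)$ memory, independent of $n$. We also prove a version that needs no estimate, and show that sublinear memory is impossible without some assumption on scale.

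**Keywords:** determinantal point process, maximum induced cardinality, sliding windows, trace

## 1 INTRODUCTION

A recommender must often choose a few items from a stream of candidates that is too long to store. The chosen items should be individually useful and should not duplicate each other.

*Determinantal point processes.* A DPP [12] encodes both aims in a positive semidefinite kernel $L$ indexed by the items. Gillenwater et al. [9] proposed scoring a set $S$ by the expected size of a sample from the DPP with kernel $L_S$, the principal submatrix on $S$. This score is

$$f(S)=\operatorname{Tr}\big(I-(I+L_S)^{-1}\big)=\sum_i\frac{\lambda_{i,S}}{1+\lambda_{i,S}},\tag{1}$$

where $\lambda_{1,S}\ge\lambda_{2,S}\ge\cdots$ are the eigenvalues of $L_S$. The MIC problem asks for a $k$-set $O$ maximizing $f$.

*MIC in streaming settings.* The main theorem of Liu et al. [13, Theorem 4.3] asserts the existence of a sliding window algorithm, with $O(\sqrt n\,k\log k/\varepsilon)$ memory, whose output $G$ satisfies

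$$f(G)\ge\frac{\alpha_G}{1+\alpha_G}f(O),\qquad \alpha_G=\frac{1+\lambda_{k,O}}{(1+\lambda_{1,G})(1+\lambda_{1,O+G})}.\tag{2}$$

Here $+$ denotes union. Their insertion-only theorem [13, Theorem 4.2] gives this ratio minus $\varepsilon$.

Their proof is the only earlier one we know. It bounds marginal gains by eigenvalue interlacing, analyzes a threshold rule using the subadditivity theorem of [9], and guesses the threshold from a fine grid as in [1]. It then handles expiry by the block reversal method of Epasto et al. [7]. The resulting algorithm is called MANTIS.

The grid is built from a factor-$k$ estimate of $f(O)$ [13, Algorithm 4, line 1]. The sliding window theorem does not list this estimate as a hypothesis, but its memory analysis relies on having a fixed grid. We make the hypothesis explicit. With no assumption on scale, the statement is false for every algorithm (Theorem 5.1).

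*Other related work.* Comparing a spectral objective with an easier surrogate is an established idea [9, 10]. The function $f$ is also a Bayesian A-optimal design objective, for which spectral guarantees for greedy selection are known [2, 4, 11]. Sliding windows were introduced by Datar et al. [6], and Borassi et al. [3] treat subadditive objectives in this model.

Our data structure combines two standard ideas. One is to track extreme values on a geometric scale [5, 8]. The other is to discard an item once $k$ newer ones are as good, as in the $k$-skyband of [14]. Our contribution is the observation that these are enough for (2).

*Our contributions.*

- Lemma 3.1 reduces (2) to a condition on the trace. The streaming theorems follow in Section 4, with no marginal gains, interlacing, subadditivity, parallel runs, or block reversal. **Sections 3 and 4 contain the whole proof.**
- The proof improves the memory and time bounds, and it loses no $\varepsilon$ (Table 1).
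- Section 5 shows that our dependence on scale is optimal.

| Type | Algorithm | Ratio | Memory | Update time |
|---|---|---|---|---|
| Insertion-only | INSERTONLY [13] | $\frac{\alpha_G}{1+\alpha_G}-\varepsilon$ | $O(k\log k/\varepsilon)$ | $O(k^2\log k/\varepsilon)$ |
| Insertion-only | Theorem 4.1 | $\alpha_G$ | $O(k)$ | $O(\log k)$ |
| Sliding window | MANTIS [13] | $\frac{\alpha_G}{1+\alpha_G}$ | $O(\sqrt n k\log k/\varepsilon)$ | $O(\sqrt n k^2\log k/\varepsilon)$ |
| Sliding window | Theorem 4.2 | $\frac{\alpha_G}{1+\alpha_G}$ | $O(k\log k)$ | $O(k\log k)$ |

**Table 1:** Comparison of guarantees. In each row, $G$ is the output of that row's algorithm. Both sliding window rows use a factor-$k$ estimate of $f(O)$.

The two streaming theorems are existence statements, and we prove them with simpler algorithms. The appendix, which the main proof does not use, also gives a short analysis of the threshold and greedy rules of [13] themselves.

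## 2 BACKGROUND

*Streaming models.* Let $1\le k\le n$. The window $W$ consists of all items seen so far in the insertion-only model, and of the latest $n$ items in the sliding window model. A query asks for a set $G\subseteq W$ of at most $k$ items, and $O$ denotes any optimal $k$-subset of $W$. We assume $|W|\ge k$, since before then our algorithms return all of $W$.

*Notation.* The *weight* of an item is $w_e=L_{e,e}\ge0$. The weight of a set is

$$w(S)=\sum_{e\in S}w_e=\operatorname{Tr}(L_S)=\sum_i\lambda_{i,S}.\tag{3}$$

We abbreviate

$$x=1+\lambda_{1,G},\qquad y=1+\lambda_{1,O+G},\qquad z=1+\lambda_{k,O}.$$

All three are at least $1$. In this notation $\alpha_G=z/(xy)$, and the ratio in (2) is $z/(xy+z)$. The largest eigenvalue is the maximum of the Rayleigh quotient, so $y\ge x$ and $y\ge1+\lambda_{1,O}$. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

*Memory model.* As in [13], memory is the number of stored items, and an oracle supplies kernel entries for those items. Only stored items can be returned, and a discarded item cannot be recovered. Arithmetic operations, including rounding to a power of two, take unit time.

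## 3 A SIMPLE CRITERION FOR APPROXIMATING INDUCED CARDINALITY

Comparing (1) and (3) term by term gives

$$z f(O)\le w(O)\le y f(O)\qquad\text{and}\qquad w(G)\le x f(G).\tag{4}$$

**Lemma 3.1.** *If $w(G)\ge w(O)/2$ or $w(G)\ge f(O)$, then $G$ satisfies (2).*

*Proof.* In the first case $w(O)\le2w(G)$. In the second, (4) gives $w(O)\le y\,w(G)$. The number $y+z/x$ is at least $y$, and it is also at least $x+1/x\ge2$. So in both cases

$$z f(O)\le w(O)\le\Big(y+\frac zx\Big)w(G)\le(xy+z)f(G).\qquad\square$$

**Remark 3.2.** If the diagonal of $L$ is constant, as in the experiments of [13], then every $k$-set satisfies (2). The reason is that $\alpha_G$ shrinks when $G$ is redundant. The practical advantage of MANTIS observed in [13] is therefore not captured by (2), and we do not claim that our algorithms share it.

## 4 STREAMING ALGORITHMS FOR INDUCED CARDINALITY

### 4.1 Insertion-only streams

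Keep the $k$ heaviest items in a heap. This is the MAXTRACE baseline of Liu et al., for which they proved the ratio $1/k$.

**Theorem 4.1.** *MAXTRACE uses $O(k)$ memory and $O(\log k)$ time per update, and its output satisfies*

$$f(G)\ge\frac{1+\lambda_{k,O}}{1+\lambda_{1,G}}f(O)\ge\alpha_Gf(O).$$

*Proof.* By (4) and the choice of $G$, we have $zf(O)\le w(O)\le w(G)\le xf(G)$. $\square$

Since $\alpha_G>\alpha_G/(1+\alpha_G)$, this implies [13, Theorem 4.2].

### 4.2 Sliding window streams

The algorithm takes parameters $0\le a\le b$ with $b>0$, which serve as bounds on $f(O)$. Put $J=\lceil\log_2(2b/a)\rceil$, with $J=\infty$ if $a=0$. The *levels* are $0$ and the numbers $2^{-j}b/k$ for integers $0\le j\le J$. The level $r(e)$ of an item is the largest level not exceeding $w_e$.

> **Algorithm 1** LEVELS$(n,k,a,b)$
>
> 1. Start with $B=\emptyset$.
> 2. When an item $e$ arrives:
>    - remove from $B$ the item that leaves the window, if it is stored;
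>    - if $B$ holds $k$ items of level $r(e)$, remove the oldest of them;
>    - add $e$ to $B$.
> 3. On a query, return the set $G$ of the $k$ heaviest items of $B$.

Thus $B$ holds the $k$ newest window items of each level, or all of them if there are fewer than $k$. In particular $|B|\ge k$.

Following [7], let the *spread* $\Phi$ be the ratio of the largest to the smallest nonzero singleton value $f(\{e\})$ in the stream. Set $\Phi=1$ if all these values are zero.

**Theorem 4.2 (main theorem).** *The output of LEVELS satisfies (2) on every window with $a\le f(O)\le b$. Its memory, update time, and query time are bounded as follows.*

1. *If $a>0$, each is $O(k\log(b/a))$. In particular, given a factor-$k$ estimate $c$ of $f(O)$, the choice $a=c/k$, $b=kc$ makes each $O(k\log k)$.*
2. *If $a=0$ and $b=k$, each is $O(k\log\Phi)$. This choice needs no advance information, and (2) then holds on every window of every stream.*

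*Proof.* If $G=O$, Lemma 3.1 applies at once. Otherwise let $e$ be a heaviest item of $O\setminus G$, and put $r=r(e)$.

Every item of $G$ has weight at least $r$. Indeed, if $e\in B$, then each item of $G$ is at least as heavy as $e$. If $e\notin B$, then $B$ holds $k$ items of level $r$, so its $k$ heaviest items have weight at least $r$. There are now three cases.

- **$r=b/k$.** Then $w(G)\ge b\ge f(O)$.
- **$0<r<b/k$.** Then $2r$ is a level, so every item of $O\setminus G$ has weight below $2r$. Since $|O\setminus G|=|G\setminus O|$, we get $w(O\setminus G)\le2w(G\setminus O)$, and hence $w(O)\le2w(G)$.
- **$r=0$.** Then $w_e\le a/(2k)$, so $w(O\setminus G)\le a/2\le f(O)/2\le w(O)/2$. Hence $w(G)\ge w(O)/2$.

In each case Lemma 3.1 gives (2).

An update is one rounding and one scan of $B$, and a query is a linear-time selection. Since $B$ has at most $k$ items per level, it remains to count the occupied levels.

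In part 1 there are only $J+2$ levels. In part 2, the condition $0\le f(O)\le k$ always holds, and the positive levels are $1,\frac12,\frac14,\dots$. Both $r(e)$ and $f(\{e\})=w_e/(1+w_e)$ lie between $\frac12\min\{w_e,1\}$ and $\min\{w_e,1\}$. The occupied positive levels are therefore within a factor $4\Phi$ of each other, so there are $O(\log\Phi)$ of them. $\square$

Part 1 gives the ratio of [13, Theorem 4.3] with less memory, and it improves the update time of [13, Theorem 5.1]. For $k\ge2$, those memory and time bounds are still met when $b/a$ in part 1, or $\Phi$ in part 2, is as large as $k^{O(\sqrt n/\varepsilon)}$.

## 5 THE DEPENDENCE ON SCALE IS NECESSARY

We adapt the usual hard instance for window maxima, a geometrically decreasing stream.

**Theorem 5.1.** *For each integer $1\le m\le n/k$, there is a stream of spread $10^m$ on which any algorithm that satisfies (2) on every window must store at least $km/10$ items.*

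*Proof.* Take $2n$ items and a diagonal kernel, so that $f$ is additive. The stream begins with $m$ blocks of $k$ items. Items of block $j$ have weight $1/(10^j-1)$, and hence value $10^{-j}$. All remaining items have value $10^{-m-1}$. Every eigenvalue is at most $1$, so $\alpha_G\ge1/4$, and (2) forces $f(G)\ge f(O)/5$.

Consider the length-$n$ window that starts at the first item of block $j$. Its optimum is $k10^{-j}$. A solution with $s$ items from block $j$ has value at most $(s+k/10)10^{-j}$, so the output must have $s\ge k/10$.

These $s$ items arrive by time $n$ and are returned at time $n$ or later. They are therefore in memory at time $n$. Summing over $j$ proves the claim. $\square$

The optima of the length-$n$ windows of this stream lie within a factor $10^m$ of each other. So the logarithms in both parts of Theorem 4.2 are needed, up to the trivial bound of $n$ items.

Taking $m=\lfloor n/k\rfloor$ forces at least $n/20$ stored items. For fixed $k$ and $\varepsilon$, this rules out a version of [13, Theorem 4.3] with no assumption on scale.

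## 6 CONCLUSION

The streaming guarantees for MIC follow from a factor-two approximation to the trace. This gives a short proof, and a sliding window algorithm whose memory has the optimal dependence on scale. A guarantee that explains the diversity achieved by MANTIS in practice will need a ratio that does not weaken when the output is redundant.

## A APPENDIX

This appendix analyzes the selection rules of [13] directly, again without interlacing or the subadditivity theorem. Write $\Delta(e\mid S)=f(S+e)-f(S)$, and set $\lambda_{1,\emptyset}=0$. The lower bound below is that of [13, Lemma 3.3]. We reprove it by the rank-one update computation familiar from A-optimal design [4, 11].

**Lemma A.1.** *For $e\notin S$,*

$$\frac{w_e}{(1+\lambda_{1,S})(1+\lambda_{1,S+e})}\le\Delta(e\mid S)\le\frac{w_e}{1+w_e}.$$

*Proof.* Write $L$ as the Gram matrix of vectors $v_i$, and let $M_S=I+\sum_{i\in S}v_iv_i^T$. The matrices $M_S-I$ and $L_S$ have the same nonzero eigenvalues. Hence $f(S)=\operatorname{Tr}(I-M_S^{-1})$ and $\|M_S\|=1+\lambda_{1,S}$.

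Put $u=M_S^{-1}v_e$, $u'=M_{S+e}^{-1}v_e$, and $d=v_e^Tu\ge0$. Since $M_{S+e}u=(1+d)v_e$, we have $u'=u/(1+d)$. Taking traces in

$$M_S^{-1}-M_{S+e}^{-1}=M_S^{-1}v_ev_e^TM_{S+e}^{-1}$$

gives $\Delta(e\mid S)=\|u\|\,\|u'\|=\|u\|^2/(1+d)$.

The lower bound follows from $\|u\|\ge\|v_e\|/\|M_S\|$ and $\|u'\|\ge\|v_e\|/\|M_{S+e}\|$. The upper bound follows because $M_S\succeq I$ gives $\|u\|^2\le d\le w_e$. $\square$

**Theorem A.2** ([13, Theorems 3.2 and 4.1]).

1. *Starting from $G=\emptyset$ and adding an item of largest marginal gain $k$ times gives $f(G)\ge\alpha_Gf(O)$.*
2. *Let $\tau\ge0$. Start from $G=\emptyset$ and scan $W$ in any order, adding $e$ whenever $|G|<k$ and $\Delta(e\mid G)\ge\tau f(O)/k$. Then*
$$f(G)\ge\min\{\tau,\,1-\tau/\alpha_G\}\,f(O).$$
*This is (2) when $\tau=\alpha_G/(1+\alpha_G)$.*

*Proof.* For part 1, list $O$ as $o_1,\dots,o_k$ by decreasing weight. At step $i$, one of $o_1,\dots,o_i$ is still available, so by Lemma A.1 the gain is at least $w_{o_i}/(xy)$. Summing and using (4) gives $f(G)\ge w(O)/(xy)\ge\alpha_Gf(O)$.

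For part 2, if $|G|=k$ then $f(G)\ge\tau f(O)$. Otherwise each $o\in O\setminus G$ failed the marginal test against a subset of $G$, so Lemma A.1 gives $w_o\le xy\,\tau f(O)/k$. As $w_o$ is a diagonal entry of $L_O$, we have $1+w_o\ge z$. By the upper bound in the lemma, the marginal of $o$ against any set is at most $\tau f(O)/(k\alpha_G)$. All marginals are nonnegative, so

$$f(O)\le f(G+O)\le f(G)+\tau f(O)/\alpha_G.\qquad\square$$

*Application to MANTIS.* Because part 2 allows any order, it covers the block reversal of [7, 13] at a given threshold. Cut the stream into blocks of length $s=\lceil k\sqrt n\rceil$ and buffer the current block. (If $s>n$, simply store the window.) Scan the unexpired part of the window's oldest block backwards, and then scan the later items in arrival order.

As the start of the window ranges over a block, the backward scan has at most $k+1$ outcomes. One run is started for each outcome when the block is completed. The memory is therefore $O(s+k^2n/s)=O(k\sqrt n)$ per threshold.

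When the threshold is guessed from a grid, this argument loses an $\varepsilon$, and its ratio refers to a run that need not be the one returned. Theorems 4.1 and 4.2 avoid both issues.
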